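\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\Ch}{\mathrm{Ch}}
\newcommand{\IC}{\mathrm{IC}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\OP}{O_{\mathbb{P}}}

\title{A Short Proof of Identifiability in Exploratory Hierarchical Factor
Analysis with an Application to Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a hierarchical factor model, the sets of variables that load on the factors
are nested according to a tree. Qiao, Chen and Ying proved that, under rank
conditions, the covariance matrix determines the tree and the loadings. Their
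proof is a long case analysis of the ways in which two trees can overlap. This
paper gives a short and elementary proof. One identity between $2\times2$ minors
shows that a competing model cannot split a true group of variables. The general
factor is then the direction shared by two groups, and subtracting it leaves the
groups as the connected components of a graph. The proof does not use the third
of the three original rank requirements, so it gives a stronger theorem. The
same lemma also shortens the proof of the companion result, that the
divide-and-conquer estimator of the hierarchy is consistent.
\end{abstract}

\section{Introduction}\label{sec:intro}

Abilities and personality traits are often described at several levels of
generality, with a broad trait divided into narrower ones. Hierarchical factor
models \citep{schmid1957,yung1999} express such a description through nested zero
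patterns in the loading matrix. The bi-factor model \citep{holzinger1937} is the
case of two layers. In an exploratory analysis the pattern is unknown, and one
must first ask whether the covariance matrix determines it.

\citet{qiao2026}, henceforth QCY, answered this question. Their Theorem~1 says
that, under rank conditions, the hierarchy is unique and the loadings are unique
up to column signs. Their Theorem~2 says that a divide-and-conquer procedure
estimates both consistently. The main difficulty in each proof is to show that a
competing model cannot split the variables of a true second-layer factor. QCY
enumerate the ways in which the competing groups can meet the true groups and
subgroups, and exclude each by comparing ranks. They then count factors over the
whole tree and use a rotation argument to identify the general factor. For
consistency, they go through the cases again with singular value perturbation
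bounds. We know of no other proof of either theorem.

This paper replaces the enumeration with one short lemma. We eliminate the
general factor between two rows of the true loading matrix. If a true group were
split, the resulting vector would be orthogonal to every row on the other side of
the split, which the rank conditions forbid. Identifiability follows with no
count of factors and no rotation argument, and the $4\times4$ rank requirement of
QCY is not needed. The complete proof is Appendix~\ref{app:id}, and it cites no
earlier result. The lemma involves only off-diagonal covariances, so it can be
reused without change to prove consistency.

The closest earlier work is QCY. From it we keep the induction from the top of
the tree, the use of rank-one covariance blocks between competing groups, and the
aim of showing that no true group is split. The two-layer problem was treated by
\citet{qiao2025}. Vanishing $2\times2$ minors are the classical tetrad
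constraints \citep[see][]{drton2007}. For a known zero pattern, identifiability is
studied by \citet{chen2020}, \citet{fang2021} and \citet{cui2026}, and the idea of
isolating a factor as the one shared by several blocks of variables is familiar
from that setting. Our consistency proof uses an identity that goes back to
\citet{anderson1956}. It also uses the standard comparison of underfitted and
overfitted models on compact sets of covariance matrices; see \citet{nguyen2026}
for a general treatment.

Section~\ref{sec:main} states the results and outlines the argument, and
Section~\ref{sec:disc} discusses them. All proofs are in the Appendix.

\section{Identifying and Learning the Factor Hierarchy}\label{sec:main}

\subsection{Model constraints and identifiability}

Let $\Sigma=\Lambda\Lambda^\top+\Psi$ be the covariance matrix of $J$ variables.
Here $\Lambda=(\lambda_{ak})$ has columns $\bl_1,\ldots,\bl_K$, and $\Psi$ is
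diagonal with positive diagonal entries. Put $v_k=\{a:\lambda_{ak}\neq0\}$. We call
$\Lambda$ \emph{hierarchical} if these sets are nonempty and obey the following
constraints.

\begin{enumerate}
\item[C1.] $v_1=\{1,\ldots,J\}$.
\item[C2.] If $k<l$, then $v_l\subsetneq v_k$ or $v_l\cap v_k=\emptyset$. The
descendants of factor $k$ form the set $D_k=\{l:v_l\subsetneq v_k\}$. Its children
form the set $\Ch_k$ of those $l\in D_k$ for which $v_l$ is maximal.
\item[C3.] If $\Ch_k\neq\emptyset$, then $|\Ch_k|\geq2$ and the sets $v_l$,
$l\in\Ch_k$, partition $v_k$. Factors with different parents are labelled in the
order of their parents, and children of one parent in the order of $\min v_l$.
\end{enumerate}

The labelling in C3 is a breadth-first order, so it is determined by the
collection of sets $v_k$. We write $X_{[A,B]}$ for the submatrix of $X$ with rows
in $A$ and columns in $B$, a colon standing for all indices. A star marks the
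quantities of the true model. The conditions below keep the numbers they have in
QCY.

\begin{condition}\label{c:model}
$\Sigma^*=\Lambda^*\Lambda^{*\top}+\Psi^*$, where $\Lambda^*$ is a hierarchical
$J\times K$ matrix of rank $K$.
\end{condition}

\begin{condition}\label{c:sep}
Whenever $\Sigma^*=\Lambda\Lambda^\top+\Psi$ with $\Lambda$ of size $J\times K$ and
$\Psi$ diagonal, we have $\Psi=\Psi^*$ and
$\Lambda\Lambda^\top=\Lambda^*\Lambda^{*\top}$.
\end{condition}

\begin{condition}\label{c:rank}
For every factor $i$ and every $j\in\Ch_i^*$:
\begin{enumerate}
\item[(1)] the rows of $\Lambda^*_{[v_j^*,\{i,j\}]}$ are pairwise linearly
independent;
\item[(2)] $\Lambda^*_{[v_j^*\setminus\{a\},\,\{i,j\}\cup D_j^*]}$ has full column
rank for each $a\in v_j^*$.
\end{enumerate}
\end{condition}

\begin{theorem}\label{thm:id}
Assume Conditions~\ref{c:model}--\ref{c:rank}. If
$\Sigma^*=\Lambda\Lambda^\top+\Psi$ for a hierarchical $J\times K$ matrix $\Lambda$
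and a diagonal matrix $\Psi$, then $\Psi=\Psi^*$ and $\Lambda=\Lambda^*Q$ for a
diagonal matrix $Q$ with diagonal entries $\pm1$.
\end{theorem}

\begin{remark}\label{rem:third}
This is Theorem~1 of QCY with one hypothesis removed. Their Condition~3 has a
third part: for distinct $s_1,s_2\in\Ch_j^*$, any two variables of $v_{s_1}^*$ and
any two of $v_{s_2}^*$ must give a nonsingular $4\times4$ submatrix of $\Lambda^*$
on the columns $\{i,j,s_1,s_2\}$. Appendix~\ref{app:ex} gives a model that violates
this requirement and is covered by Theorem~\ref{thm:id}.
\end{remark}

Condition~\ref{c:sep} serves only to remove $\Psi$. Theorem~\ref{thm:id} is
therefore an immediate consequence of the next statement, in which the numbers of
factors are not assumed to agree.

\begin{proposition}\label{prop:gram}
Let $\Lambda^*$ be a hierarchical $J\times K$ matrix satisfying
Condition~\ref{c:rank}, and let $\Lambda$ be a hierarchical matrix with any number
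of columns. If $\Lambda\Lambda^\top=\Lambda^*\Lambda^{*\top}$, then
$\Lambda=\Lambda^*Q$ for a diagonal matrix $Q$ with diagonal entries $\pm1$.
\end{proposition}

\subsection{An Overview of the Proof}

Let $G=\Lambda\Lambda^\top=\Lambda^*\Lambda^{*\top}$. Let $A$ be the set of
variables of one second-layer factor of $\Lambda$, and let $B$ be its complement.
The block $G_{[A,B]}$ has rank one, and Lemma~\ref{lem:cut} deduces that $A$ and
$B$ are unions of true second-layer groups. Hence the direction of the true
general factor lies in the span of the rows in $A$ and in the span of the rows in
$B$. In the competing model these spans can share only the direction of its
general factor, so $\bl_1=\pm\bl_1^*$. The zero pattern of $G-\bl_1\bl_1^\top$ now
displays the second-layer groups of both models, and the argument is repeated
inside each group. Because Proposition~\ref{prop:gram} allows any number of
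columns, the factors within a group need not be counted.

\subsection{The Method for Learning Child Factors}\label{sec:method}

We recall the estimator of QCY (their Algorithms~1 and~2). Let $S$ be the sample
covariance matrix of $N$ observations. For $n\times n$ matrices the loss is
\[
l(\Sigma;S)=N\{\log\det\Sigma+\operatorname{tr}(S\Sigma^{-1})-\log\det S-n\},
\]
with value $+\infty$ if $\Sigma$ is singular.

A \emph{candidate} $\M=(A_1,d_1;\ldots;A_c,d_c)$ on a set $v$ of variables is a
partition of $v$ into $c\geq2$ blocks $A_s$, together with positive integers $d_s$.
A matrix $Y$ with rows indexed by $v$ has \emph{pattern} $\M$ if it consists of an
unrestricted first column and, for each $s$, of $d_s$ columns that vanish outside
$A_s$. There is also one candidate with $c=0$, whose pattern is a single column. The
search is subject to the following constraint.

\begin{enumerate}
\item[C4.] Every block has at least three variables, and $c=0$ if $|v|\leq6$.
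\end{enumerate}

Fix $\tau>0$ and $0<\kappa_1\leq\kappa_2$. Let $\Theta(\M)$ be the compact set of
matrices $YY^\top+\Psi$ in which $Y$ has pattern $\M$ and entries in
$[-\tau,\tau]$, and $\Psi$ is diagonal with diagonal entries in
$[\kappa_1,\kappa_2]$.

The method starts from $\hat v_1=\{1,\ldots,J\}$ in layer~1 and works downwards.
Suppose that it has reached factor $k$ in layer $t-1$, with $v=\hat v_k$. Let
$\tilde\Sigma_{k,0}$ be the sum of $(\tilde\bl_i\tilde\bl_i^\top)_{[v,v]}$ over the
ancestors $i$ of $k$, whose columns $\tilde\bl_i$ have already been estimated. Put
$q(n,d)=nd-d(d-1)/2$ and
\begin{gather*}
\ell(\M)=\min_{\Sigma\in\Theta(\M)}l(\tilde\Sigma_{k,0}+\Sigma;S_{[v,v]}),\\
p(\M)=\sum_{s=1}^c q(|A_s|,d_s),\qquad \IC(\M)=\ell(\M)+p(\M)\log N .
\end{gather*}
The criterion $\IC$ is used only when $d_s\leq|A_s|$ for all $s$. Given tuning
constants $c_{\max}$ and $d_{\max}$, set $d=\min(|v|,d_{\max}+2-t)$ and proceed as
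follows.

\begin{enumerate}
\item For each $c=2,\ldots,c_{\max}$, choose a partition that minimises
$\ell(A_1,d;\ldots;A_c,d)$. Values of $c$ with no candidate are skipped.
\item For each chosen partition, start from $d_s=\min(|A_s|,d)$. For
$s=1,\ldots,c$ in turn, replace $d_s$ by the minimiser of $\IC$ over
$\{1,\ldots,\min(|A_s|,d)\}$, holding the other $d_{s'}$ fixed.
\item Among the resulting candidates and the candidate with $c=0$, select the one
with the smallest $\IC$. Its blocks are the variable sets of the children of $k$.
The first column of its fitted $Y$, extended by zeros, is $\tilde\bl_k$.
\end{enumerate}

When no further children are found, $(\hat\Lambda,\hat\Psi)$ is obtained by
minimising $l(\Lambda\Lambda^\top+\Psi;S)$ over nonnegative diagonal $\Psi$ and over
$\Lambda$ whose $k$th column vanishes outside $\hat v_k$ for each $k$.

\subsection{Consistency Results}

The remaining conditions are those of QCY. Their Condition~4 is not a hypothesis
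of either theorem. Write $m_k=1+|D_k^*|$.

\setcounter{condition}{4}
\begin{condition}\label{c:AR}
If $\Ch_k^*\neq\emptyset$ and $a\in v_k^*$, there are disjoint sets
$E_1,E_2\subset v_k^*\setminus\{a\}$ of size $m_k$ for which
$\Lambda^*_{[E_1,\{k\}\cup D_k^*]}$ and $\Lambda^*_{[E_2,\{k\}\cup D_k^*]}$ are
nonsingular.
\end{condition}

\begin{condition}\label{c:two}
If $j\in\Ch_k^*$, there are disjoint sets $E_1,E_2\subset v_j^*$ of sizes $m_j+1$ and
$m_j$ for which $\Lambda^*_{[E_1,\{k,j\}\cup D_j^*]}$ and
$\Lambda^*_{[E_2,\{j\}\cup D_j^*]}$ are nonsingular.
\end{condition}

\begin{condition}\label{c:S}
$\|S-\Sigma^*\|_F=\OP(N^{-1/2})$.
\end{condition}

\begin{condition}\label{c:box}
The entries of $\Lambda^*$ lie in $[-\tau,\tau]$, and the diagonal entries of
$\Psi^*$ lie in $[\kappa_1,\kappa_2]$.
\end{condition}

\begin{condition}\label{c:tune}
At each true factor $k$, $c_{\max}\geq|\Ch_k^*|$ and $d_{\max}\geq m_j$ for all
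$j\in\Ch_k^*$.
\end{condition}

\begin{theorem}\label{thm:cons}
Let $J\geq3$, and assume Conditions~\ref{c:model}, \ref{c:rank} and
\ref{c:AR}--\ref{c:tune}. With probability tending to one, the method returns the
true number of factors, the true layers and the true sets $v_k^*$. Moreover,
\[
\|\hat\Lambda-\Lambda^*\hat Q\|_F=\OP(N^{-1/2}),\qquad
\|\hat\Psi-\Psi^*\|_F=\OP(N^{-1/2}),
\]
where $\hat Q$ is diagonal and its $k$th diagonal entry is the sign of
$\hat\bl_k^\top\bl_k^*$.
\end{theorem}

\begin{remark}
This is Theorem~2 of QCY, again without the requirement in
Remark~\ref{rem:third}. As there, all minimisations are taken to be exact.
Constraint C4 is part of their description of the method and is also invoked in
their proof. The bound $J\geq3$ follows from Condition~\ref{c:rank} unless $K=1$. In
that case it is included in their form of C4, and without it the loadings are not
identifiable.
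\end{remark}

\section{Discussions}\label{sec:disc}

Both theorems rest on one property of the true model. If the variables are divided
into two sets of size at least two whose cross-covariance has rank one, then no
second-layer group is split. The property does not refer to a competing tree. It
therefore applies equally to a rival hierarchical model and to the block patterns
searched by the estimator.

The two remaining parts of Condition~\ref{c:rank} have separate roles. Part~(1)
ensures that eliminating a parent factor between two rows does not also eliminate
the child. Part~(2) ensures that a group still spans all of its directions after
losing one variable. Part~(1) cannot simply be deleted, as the two-group
counterexample in Appendix~C of QCY shows. We do not claim that the conditions are
necessary.

\appendix
\bigskip
\noindent{\Large Appendix}
\numberwithin{equation}{section}
\medskip

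\noindent Section~\ref{app:id} proves Proposition~\ref{prop:gram} and
Theorem~\ref{thm:id}. Section~\ref{app:ex} gives the example announced in
Remark~\ref{rem:third}, and Section~\ref{app:cons} proves Theorem~\ref{thm:cons}.

\section{Proof of Theorem~\ref{thm:id}}\label{app:id}

Note that Condition~\ref{c:rank}(2) forces $|v_k^*|\geq3$ for every $k>1$.

\begin{lemma}\label{lem:cut}
Let $\Lambda^*$ be hierarchical and satisfy Condition~\ref{c:rank}, and let
$G=\Lambda^*\Lambda^{*\top}$. Suppose that $A$ and $B$ partition the variables, that
$|A|,|B|\geq2$, and that $G_{[A,B]}$ has rank at most one. Then each $v_k^*$ with
$k\in\Ch_1^*$ is contained in $A$ or in $B$.
\end{lemma}

\begin{proof}
Suppose that $v_k^*$ meets both sets. If one of them is contained in $v_k^*$, call it
$A$. Otherwise call $A$ one that contains at least two elements of $v_k^*$. In either
case $|A\cap v_k^*|\geq2$, and we can fix $b\in B\cap v_k^*$ and
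$z\in B\setminus v_k^*$.

Let $x_a\in\mathbb{R}^K$ be row $a$ of $\Lambda^*$. For any distinct
$a,a'\in A\cap v_k^*$, put
\[
w=\lambda^*_{a'1}x_a-\lambda^*_{a1}x_{a'} .
\]
Then $w_1=0$, and $w_k\neq0$ by Condition~\ref{c:rank}(1). The variable $z$ shares
only the general factor with $a$ and $a'$. So for $h\in B$ the rank assumption gives
$0=G_{ah}G_{a'z}-G_{a'h}G_{az}=\lambda^*_{z1}\,w^\top x_h$, that is,
\begin{equation}\label{eq:orth}
w^\top x_h=0\qquad\text{for all }h\in B .
\end{equation}

If neither $a$ nor $a'$ shares a child of $k$ with $b$, then
$w^\top x_b=w_k\lambda^*_{bk}\neq0$, contrary to \eqref{eq:orth}. Hence $k$ has
children, and a child $s$ with $b\notin v_s^*$, which exists by C3, satisfies
$|A\cap v_s^*|\leq1$. By Condition~\ref{c:rank}(2), the matrix
$\Lambda^*_{[B\cap v_s^*,\,\{k,s\}\cup D_s^*]}$ then has full column rank. By
\eqref{eq:orth} and $w_1=0$, it annihilates the corresponding subvector of $w$. Thus
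$w_k=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gram}]
Since the sets $v_k$ determine the labels, it suffices to show that the two
matrices have the same columns up to order and sign. We use induction on $K$. Let
$G=\Lambda\Lambda^\top=\Lambda^*\Lambda^{*\top}$, so that
\begin{equation}\label{eq:iso}
\|\Lambda^\top y\|=\|\Lambda^{*\top}y\|\qquad\text{for all }y\in\mathbb{R}^J .
\end{equation}
A hierarchical matrix has rank one exactly when it has one column. This settles
$K=1$, and shows that for $K>1$ factor~1 has children in both models.

\emph{The general factor.} Let $A=v_i$ for some $i\in\Ch_1$, and let $B$ be its
complement. Only the first column of $\Lambda$ has nonzero entries in both $A$ and
$B$, so $G_{[A,B]}$ has rank one. By Condition~\ref{c:rank}(2) for the children of
factor~1, each row of $\Lambda^*$ is a linear combination of the other rows. By
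\eqref{eq:iso} the same is true of $\Lambda$. So no column of $\Lambda$ has just one
nonzero entry, and $|A|,|B|\geq2$.

By Lemma~\ref{lem:cut}, each of $A$ and $B$ contains a set $v_k^*$ with
$k\in\Ch_1^*$. Condition~\ref{c:rank}(2) therefore gives vectors $\alpha$ and $\beta$,
supported on $A$ and $B$ respectively, with
$\Lambda^{*\top}\alpha=\Lambda^{*\top}\beta=(1,0,\ldots,0)^\top$. By \eqref{eq:iso},
$\Lambda^\top\alpha$ and $\Lambda^\top\beta$ are the same unit vector. Only its first
coordinate can be nonzero, because every other column of $\Lambda$ vanishes on $A$
or on $B$. Consequently
\[
\bl_1^*=G\alpha=\Lambda(\Lambda^\top\alpha)=\pm\bl_1 .
\]

\emph{The child factors.} Put
$H=G-\bl_1\bl_1^\top=G-\bl_1^*\bl_1^{*\top}$, and join distinct variables $a$ and $b$
by an edge if $H_{ab}\neq0$. There is no edge between different sets $v_k$,
$k\in\Ch_1$. Within such a set, $H_{ab}=\lambda_{ak}\lambda_{bk}\neq0$ whenever $a$ and
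$b$ do not share a child of $k$. As $k$ has no children or at least two, $v_k$ is
connected. So the sets $v_k$, $k\in\Ch_1$, are the connected components of the
graph. By the same argument so are the sets $v_k^*$, $k\in\Ch_1^*$. Hence
$\Ch_1=\Ch_1^*$, and $v_k=v_k^*$ for $k\in\Ch_1$.

For each such $k$, the matrices $\Lambda_{[v_k,\{k\}\cup D_k]}$ and
$\Lambda^*_{[v_k,\{k\}\cup D_k^*]}$ are hierarchical, and the rows of each have Gram
matrix $H_{[v_k,v_k]}$. The second satisfies Condition~\ref{c:rank} and has fewer
than $K$ columns. The induction hypothesis completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
Condition~\ref{c:sep} gives $\Psi=\Psi^*$ and
$\Lambda\Lambda^\top=\Lambda^*\Lambda^{*\top}$. Apply Proposition~\ref{prop:gram}.
\end{proof}

\section{An Example Concerning Condition~\ref{c:rank}}\label{app:ex}

Take $J=21$, $K=5$, $v_2^*=\{1,\ldots,14\}$ and $v_3^*=\{15,\ldots,21\}$. Let $v_4^*$
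and $v_5^*$ be the odd and the even elements of $v_2^*$. Give variable $a$ the loading
$a^2$ on the general factor, $a$ on its second-layer factor, and $1$ on its
third-layer factor if it has one.

Condition~\ref{c:rank}(1) is clear. On each of $v_3^*,v_4^*,v_5^*$, a linear
combination of the columns is a polynomial in $a$ of degree at most two. If it
vanishes at three points of that set, then the coefficients of all factors loaded
by the set are zero. Each set has seven elements, so Conditions~\ref{c:model} and
\ref{c:rank}(2) hold, and after deleting any row there remain two disjoint sets of
rows of rank five. The last property gives Condition~\ref{c:sep}, by identity
\eqref{eq:diag} below. However, the rows of $\Lambda^*$ satisfy
\[
x_5-x_1=(24,4,0,0,0)^\top=2(x_4-x_2),
\]
so the third requirement of QCY fails for $1,5\in v_4^*$ and $2,4\in v_5^*$.

\section{Proof of Theorem~\ref{thm:cons}}\label{app:cons}

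We assume the hypotheses of Theorem~\ref{thm:cons} throughout. For a true factor
$k$, write
\[
\Lambda_k^*=\Lambda^*_{[v_k^*,\{k\}\cup D_k^*]},\qquad
\Sigma_k^*=\Lambda_k^*\Lambda_k^{*\top}+\Psi^*_{[v_k^*,v_k^*]},\qquad
\Sigma_{k,0}^*=\Sigma^*_{[v_k^*,v_k^*]}-\Sigma_k^* .
\]
Thus $\Sigma_{k,0}^*$ is the contribution of the ancestors of $k$. The matrix
$\Lambda_k^*$ is hierarchical and satisfies Condition~\ref{c:rank}; let $g$ be its
first column. Call a candidate $\M$ on $v_k^*$ \emph{correct} if
$\Sigma_k^*\in\Theta(\M)$. The \emph{true} candidate $\M_k^*$ consists of the pairs
$(v_j^*,m_j)$, $j\in\Ch_k^*$; it has $c=0$ if $k$ has no children. It is correct by
Condition~\ref{c:box}.

The rank bound in the next lemma is an exact form of the argument by which QCY use
Condition~\ref{c:two}.

\begin{lemma}\label{lem:correct}
Suppose that $k$ has children. A candidate on $v_k^*$ satisfying C4 is correct if and
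only if $c\geq2$, each $A_s$ is a union of sets $v_j^*$ with $j\in\Ch_k^*$, and each
$d_s$ is at least the sum of the corresponding $m_j$.
\end{lemma}

\begin{proof}
For sufficiency, reorder the columns of $\Lambda_k^*$ and add zero columns.
Conversely, let $\Sigma_k^*=YY^\top+\Psi$, where $Y$ has the given pattern and first
column $u$. Then $YY^\top$ and $\Lambda_k^*\Lambda_k^{*\top}$ agree off the diagonal. If
$c=0$, we contradict Lemma~\ref{lem:cut} for $\Lambda_k^*$ by taking for $A$ two
variables of one child. So $c\geq2$. Apply Lemma~\ref{lem:cut} to $A=A_s$ and
$B=v_k^*\setminus A$. It shows that $A$ is a union of child sets. Hence
$u_{[A]}u_{[B]}^\top=g_{[A]}g_{[B]}^\top\neq0$, and $u_{[A]}=\rho g_{[A]}$ for some
$\rho$.

Let $F$ consist of the children $j$ with $v_j^*\subset A$ and all their descendants.
Let $E_1$ and $E_2$ be the unions, over these children, of the respective sets in
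Condition~\ref{c:two}. Let $W$ consist of the $d_s$ columns of $Y$ attached to $A$. As
$E_1\cap E_2=\emptyset$,
\[
W_{[E_1,:]}W_{[E_2,:]}^\top
=\Lambda^*_{[E_1,\{k\}\cup F]}\,
\operatorname{diag}(1-\rho^2,1,\ldots,1)\,
\big(\Lambda^*_{[E_2,\{k\}\cup F]}\big)^\top .
\]
By Condition~\ref{c:two}, applied child by child, the first matrix on the right has
full column rank. The product of the other two contains the transpose of the
nonsingular matrix $\Lambda^*_{[E_2,F]}$. So the right side has rank at least $|F|$,
and $d_s\geq|F|$.
\end{proof}

\begin{lemma}\label{lem:stable}
For each $k$ there are $\epsilon,C>0$ with the following property. If $Y$ has pattern
$\M_k^*$ and first column $u$, $\Psi$ is diagonal, and $\Sigma=YY^\top+\Psi$ satisfies
$\|\Sigma-\Sigma_k^*\|_F\leq\epsilon$, then
$\|uu^\top-gg^\top\|_F\leq C\|\Sigma-\Sigma_k^*\|_F$.
\end{lemma}

\begin{proof}
Let $\Gamma=YY^\top$. For $a\in v_k^*$, take $E_1,E_2$ from Condition~\ref{c:AR}. If $k$
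has no children, take two different singletons in $v_k^*\setminus\{a\}$ instead. The
matrices $Y_{[E_1,:]}$ and $Y_{[E_2,:]}$ are square, so whenever the inverse exists,
\begin{equation}\label{eq:diag}
\Gamma_{aa}=\Gamma_{[\{a\},E_2]}\,\Gamma_{[E_1,E_2]}^{-1}\,\Gamma_{[E_1,\{a\}]} .
\end{equation}
This is the identity behind Theorem~5.1 of \citet{anderson1956}. Its right side
involves only off-diagonal entries, so it expresses $\Gamma$ in terms of $\Sigma$.

If $k$ has no children, then $uu^\top=\Gamma$. Otherwise, for $b\in v_k^*$ choose a
child $j$ with $b\notin v_j^*$, and a set $E\subset v_j^*$ of size $m_j+1$ with
$\Lambda^*_{[E,\{k,j\}\cup D_j^*]}$ nonsingular. If $\Gamma_{[E,E]}$ is nonsingular, the
rows of $Y_{[E,:]}$ span the coordinate subspace given by the first column and the
columns attached to $v_j^*$. The orthogonal projector onto this subspace is
$Y_{[E,:]}^\top\Gamma_{[E,E]}^{-1}Y_{[E,:]}$, and it maps row $b$ of $Y$ to
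$(u_b,0,\ldots,0)^\top$. Hence
\begin{equation}\label{eq:col}
u_b\,u=\Gamma_{[:,E]}\,\Gamma_{[E,E]}^{-1}\,\Gamma_{[E,\{b\}]} .
\end{equation}
All inverses in \eqref{eq:diag} and \eqref{eq:col} exist at the true parameters. So
near $\Sigma_k^*$ the matrix $uu^\top$ is a fixed rational function of $\Sigma$ with
nonvanishing denominators, whose value at $\Sigma_k^*$ is $gg^\top$. Such a function is
locally Lipschitz.
\end{proof}

\begin{lemma}\label{lem:loss}
Let $v$ be a set of variables, and let $\Sigma_N$ be random positive semidefinite
matrices indexed by $v$. Put $\Delta_N=\|\Sigma_N-\Sigma^*_{[v,v]}\|_F$.
\begin{enumerate}
\item[(i)] $l(\Sigma_N;S_{[v,v]})=\OP(1)$ if and only if $\Delta_N=\OP(N^{-1/2})$.
\item[(ii)] If $\mathbb{P}(\Delta_N\geq\delta)\to1$ for some $\delta>0$, then
$\mathbb{P}\{l(\Sigma_N;S_{[v,v]})\geq\eta N\}\to1$ for some $\eta>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
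Write $S$ for $S_{[v,v]}$. The loss equals $N\sum_i f(\nu_i)$, where the $\nu_i$ are the
eigenvalues of $S^{-1/2}\Sigma_NS^{-1/2}$ and $f(\nu)=\log\nu+1/\nu-1$. The function
$f$ decreases on $(0,1]$, increases on $[1,\infty)$, and has $f(1)=f'(1)=0$ and
$f''(1)=1$. Together with $\log\nu\leq\nu-1$, this gives, for some $c_0>0$,
\[
c_0\min\{(\nu-1)^2,1\}\leq f(\nu)\leq(\nu-1)^2/\nu .
\]
With probability tending to one,
$\sum_i(\nu_i-1)^2=\|S^{-1/2}(\Sigma_N-S)S^{-1/2}\|_F^2$ lies between two fixed positive
multiples of $\|\Sigma_N-S\|_F^2$. Both claims now follow from Condition~\ref{c:S}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
We argue down the true tree. Suppose that, with probability tending to one, the
method reaches factor $k$ with $\hat v_k=v_k^*$, and that
\begin{equation}\label{eq:ind}
\|\tilde\Sigma_{k,0}-\Sigma_{k,0}^*\|_F=\OP(N^{-1/2}).
\end{equation}
This holds trivially for $k=1$.

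\emph{Comparing candidates.} For a correct $\M$, inserting $\Sigma_k^*$ in the loss
gives $0\leq\ell(\M)=\OP(1)$, by \eqref{eq:ind} and Lemma~\ref{lem:loss}(i). For an
incorrect $\M$, the compact set $\Theta(\M)$ is at positive distance from
$\Sigma_k^*$. Then \eqref{eq:ind} and Lemma~\ref{lem:loss}(ii) give
$\ell(\M)\geq\eta N$ with probability tending to one. The method can examine only
finitely many candidates. So, with probability tending to one:
\begin{enumerate}
\item[(a)] every correct candidate has smaller $\ell$ and smaller $\IC$ than every
incorrect one;
\item[(b)] of two correct candidates with different penalties, the one with the
smaller penalty has the smaller $\IC$.
\end{enumerate}
We work on this event. If $k$ has no children, then $\M_k^*$ is correct and is the
only candidate with zero penalty, so it is selected.

Suppose that $k$ has children. Then $\M_k^*$ satisfies C4, since its blocks have at
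least three elements and Condition~\ref{c:AR} gives $|v_k^*|\geq2m_k+1\geq7$. Each
child $j$ has $m_j\leq|v_j^*|$ by Condition~\ref{c:rank}(2). If $j$ lies in layer $t$,
it also has $m_j\leq d_{\max}+2-t$, because this holds for $t=2$ and $m_j$ decreases
strictly from parent to child. By Lemma~\ref{lem:correct}, for $c=|\Ch_k^*|$ the true
partition is therefore the only one that gives a correct candidate in Step~1. By (a)
it is chosen. Next,
\begin{equation}\label{eq:pen}
\begin{aligned}
q(n,r+1)-q(n,r)&=n-r>0 &&(r<n),\\
q(n+n',r+r')-q(n,r)-q(n',r')&=nr'+n'r-rr'>0 &&(1\leq r\leq n,\ 1\leq r'\leq n').
\end{aligned}
\end{equation}
By Lemma~\ref{lem:correct}, (a), (b) and the first inequality, Step~2 lowers each
$d_s$ to the corresponding $m_j$. So $\M_k^*$ enters Step~3. By
Lemma~\ref{lem:correct}, any other correct candidate in Step~3 arises from $\M_k^*$ by
merging blocks and adding columns, and so has a larger penalty by \eqref{eq:pen}.
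Hence $\M_k^*$ is selected.

\emph{Passing to the children.} As $\ell(\M_k^*)=\OP(1)$, Lemma~\ref{lem:loss}(i) and
\eqref{eq:ind} show that the fitted element of $\Theta(\M_k^*)$ is within
$\OP(N^{-1/2})$ of $\Sigma_k^*$. Lemma~\ref{lem:stable} gives
$\|\tilde\bl_k\tilde\bl_k^\top-\bl_k^*\bl_k^{*\top}\|_F=\OP(N^{-1/2})$. Thus
\eqref{eq:ind} holds for the children of $k$. The tree is finite, so the whole
hierarchy is recovered with probability tending to one.

\emph{The final estimates.} On that event $(\Lambda^*,\Psi^*)$ is feasible in the last
minimisation. So $\hat\Sigma=\hat\Lambda\hat\Lambda^\top+\hat\Psi$ satisfies
$l(\hat\Sigma;S)\leq l(\Sigma^*;S)=\OP(1)$, and
$\|\hat\Sigma-\Sigma^*\|_F=\OP(N^{-1/2})$ by Lemma~\ref{lem:loss}(i). We claim that
\begin{equation}\label{eq:outer}
\|\hat\bl_k\hat\bl_k^\top-\bl_k^*\bl_k^{*\top}\|_F=\OP(N^{-1/2})
\qquad\text{for every }k.
\end{equation}
Assume this for the ancestors of $k$, and subtract their estimated contributions
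from $\hat\Sigma_{[v_k^*,v_k^*]}$. The remainder is within $\OP(N^{-1/2})$ of
$\Sigma_k^*$, and it has the form $YY^\top+\Psi$ with $Y$ of pattern $\M_k^*$ and first
column $(\hat\bl_k)_{[v_k^*]}$. Lemma~\ref{lem:stable} gives \eqref{eq:outer} for $k$,
which proves the claim.

Subtracting all the terms $\hat\bl_k\hat\bl_k^\top$ from $\hat\Sigma$ gives the rate for
$\hat\Psi$. Finally, vectors $x,y$ with $x^\top y\geq0$ satisfy
\[
2\|xx^\top-yy^\top\|_F^2=\|x-y\|^2\|x+y\|^2+(\|x\|^2-\|y\|^2)^2
\geq\|x-y\|^2\|y\|^2 .
\]
Taking $x=\hat\bl_k$ and $y=\hat Q_{kk}\bl_k^*$ turns \eqref{eq:outer} into the rate
for $\hat\Lambda$.
\end{proof}

\end{document}
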